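# How natural is the natural pose? Fourth-order limits for orientation normalization under composed augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

RECON estimates the reference pose of an object by the Fréchet mean of its observed poses. We ask what any method can recover when these poses come from a composition of independent symmetric augmentations of small total scale $r$. On every compact connected Lie group with a simple factor other than $\mathfrak{so}(3)$, we construct eight such augmentations, with stretched-exponential tails, whose composition is *exactly* isotropic about a wrong pose at distance of order $r^4$. On these groups, if scale is measured by a $p$-th moment with $4\le p<\infty$, the minimax error from $N$ samples is therefore $\Theta(r^4+r/\sqrt N)$, and the Fréchet mean attains it. For augmentations of bounded support, we prove a lower bound $c_\eta r^4N^{-\eta}$ for every $\eta>0$ on each connected Lie group where $[x,[[x,y],[x,z]]]$ does not vanish identically. This covers planar affine maps and 3D similarities. On $SO(3)$ and $SE(3)$, in contrast, small bounded augmentations allow the rate $r/\sqrt N$.

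## 1 Introduction

Class-pose decompositions describe an input by invariant features and a pose relative to an arbitrary canonical (Winter et al., 2022). RECON (Urbano et al., 2025) removes this arbitrariness by translating the observed poses so that their Fréchet mean is the identity. Its Proposition 3.1 shows that this recovers the pose distribution $\mu$, *provided that the Fréchet mean of $\mu$ is the identity*. Its main application, test-time canonicalization, needs the recovered pose to be the one from which the data were augmented, since that is the pose a frozen model knows.

For one small symmetric augmentation on a compact group, the two poses agree. Augmentations are often composed, however (Cubuk et al., 2020), and a product of symmetric random elements of a non-abelian group need not be centered. Its mean drifts at fourth order. One might expect that a better mean, or an estimator using the whole distribution, could undo the drift. We show that on most groups none can.

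**Contributions**

1. On compact connected groups with a simple factor other than $\mathfrak{so}(3)$, we construct two reference poses and two augmentation pipelines that generate identical data (Theorem 3.1). This determines the minimax error under moment bounds and shows that RECON is optimal there up to constants (Theorem 3.2).
2. For bounded augmentations, we rule out every polynomial rate of convergence on all connected Lie groups that violate one explicit identity (Theorem 3.3).
3. We show that the restriction on the group is necessary. On $SO(3)$, with bounded augmentations of total radius below $\pi/2$, RECON's bias is removed by changing its loss, and essentially only one loss works (Propositions 3.4 and 3.5).

## 2 Preliminaries

**Groups.** Let $G$ be a connected Lie group of positive dimension with Lie algebra $\mathfrak g$. Fix a right-invariant Riemannian distance $d$, taken bi-invariant when $G$ is compact. Put $|g|=d(e,g)$, so that $|gh|\le|g|+|h|$. The convolution $\kappa*\kappa'$ is the law of a product of independent elements. A measure is *symmetric* if it is invariant under $g\mapsto g^{-1}$, and *isotropic* if it is also invariant under conjugation.

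**Observed poses.** We take the most favorable case of the RECON model. The class is known, there is no noise, the reference input $\gamma$ has trivial stabilizer, and the pose network $\psi$ is exactly equivariant. An input $\rho(g)\gamma$ then yields the pose $g\Gamma$, where $\Gamma=\psi(\gamma)$. On the orbit of $\gamma$, inputs and poses determine each other. Lower bounds for estimating $\Gamma$ therefore apply to every backbone, and to methods that use the raw inputs.

**Constants.** Positive constants $c,C$ may change between occurrences. They depend on $G$, $d$ and the exponents $p,\alpha,\eta$, but never on $r$, $N$ or $\ell$. Risk bounds hold for all sufficiently small $r$ and all $N\ge1$.

## 3 Method

### 3.1 Problem statement

A *pipeline* is a product $g=g_1\cdots g_m$ of independent symmetric random elements, called stages. Let $\mathcal A_p(r)$ be the set of laws of pipelines, of any finite length, with

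$$\sum_{j=1}^m \big\|\,|g_j|\,\big\|_{L^p}\le r .$$

For $p=\infty$, this says that the support radii sum to at most $r$. We observe independent samples $\psi_1,\dots,\psi_N$ from $\mu*\delta_\Gamma$, with $\mu$ and $\Gamma$ both unknown. The minimax risk is

$$\mathcal R_p(r,N)=\inf_{\hat\Gamma}\ \sup_{\mu\in\mathcal A_p(r),\ \Gamma\in G}\ \mathbb E\,d(\hat\Gamma,\Gamma).$$

The infimum is over all estimators. No continuity or equivariance is required.

### 3.2 Hiding the reference pose via composition

Proofs are in Appendix A.

**Theorem 3.1 (Exact collision).** *Let $G$ be compact with a simple factor other than $\mathfrak{so}(3)$, and let $0<\alpha<1$. For every sufficiently large integer $\ell$, there are symmetric probability measures $\kappa_1,\dots,\kappa_8$, an isotropic probability measure $\varphi$, and $g_0\in G$ such that*

$$\kappa_1*\cdots*\kappa_8=\varphi^{*8}*\delta_{g_0},\qquad c\ell^{-4}\le|g_0|\le C\ell^{-4}. \tag{1}$$

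*Each of the nine measures has a smooth positive density and gives $\{|g|>u/\ell\}$ mass at most $Ce^{-cu^\alpha}$ for all $u\ge0$.*

**Theorem 3.2 (Optimality of Fréchet normalization).** *For $G$ as in Theorem 3.1 and $4\le p<\infty$,*

$$c\left(r^4+\frac r{\sqrt N}\right)\le\mathcal R_p(r,N)\le C\left(r^4+\frac r{\sqrt N}\right).$$

*The empirical Fréchet mean attains the upper bound.*

**Interpretation.** The left side of (1) is a pipeline applied to the pose $e$. The right side is an isotropic pipeline applied to $g_0$. The data look perfectly centered at $g_0$, so no diagnostic can reveal the displacement. Beyond about $r^{-6}$ samples, more data improve the worst-case error by at most a constant factor.

The pose distribution is ambiguous at the same order. In a faithful matrix representation, let $M$ be the mean of $\varphi^{*8}$, which tends to $I$ as $\ell\to\infty$. The two candidate distributions have means $M$ and $Mg_0$, so their 1-Wasserstein distance is at least $c\ell^{-4}$.

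### 3.3 Bounded augmentations on general groups

Call $\mathfrak g$ *obstructed* if

$$X=[x,[[x,y],[x,z]]]\neq0\quad\text{for some }x,y,z\in\mathfrak g. \tag{2}$$

A compact group is obstructed exactly when it has a simple factor other than $\mathfrak{so}(3)$ (Section 5).

**Theorem 3.3 (No polynomial rate).** *If $\mathfrak g$ is obstructed, then for every $\eta>0$,*

$$c\left(r^4N^{-\eta}+\frac r{\sqrt N}\right)\le\mathcal R_\infty(r,N)\le C\left(r^4+\frac r{\sqrt N}\right).$$

*If $G$ is also compact, $N^{-\eta}$ can be replaced by $(\log 2N)^{-4-\eta}$.*

**Interpretation.** The obstruction does not come from rare large transformations. Even with bounded supports, the risk is $r^{4+o(1)}$ for all $N$ between $r^{-6}$ and any fixed power of $1/r$.

### 3.4 Removing the bias via quaternions

Call $\mathfrak g$ *quaternionic* if there is an injective Lie homomorphism $\iota$ into a finite-dimensional real associative algebra such that $\iota(x)^2$ commutes with $\iota(y)$ for all $x,y$. The next result is elementary. It shows that Theorem 3.3 needs a hypothesis on the group.

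**Proposition 3.4 (Parametric rate).** *If $\mathfrak g$ is quaternionic, then $cr/\sqrt N\le\mathcal R_\infty(r,N)\le Cr/\sqrt N$.*

On $SO(3)$, let $d$ be the rotation angle. An *$L$-mean* of $\nu$ is a minimizer of $y\mapsto\int L(d(y,g))\,d\nu(g)$.

**Proposition 3.5 (Choice of loss on $SO(3)$).** *Let $0<r<\pi/2$.*

1. *For $L(s)=1-\cos(s/2)$, the unique $L$-mean of $\mu*\delta_\Gamma$ is $\Gamma$, for every $\mu\in\mathcal A_\infty(r)$. At $r=\pi/2$, the pose $\Gamma$ is not identifiable.*
2. *If $L$ is $C^1$ and $e$ is an $L$-mean of every two-stage pipeline in $\mathcal A_\infty(r)$, then $L(s)=A-B\cos(s/2)$ on $(0,r)$ for some constants $A,B$.*
3. *Let $L$ be nondecreasing and a smooth function of $s^2$ near zero, with $L'(s)=s-\lambda s^3+O(s^5)$. Compose independent fair rotations by $\pm t$ about unit axes $u$ and $v$. As $t\to0$, the $L$-mean is*
$$\exp\Big(\big(\tfrac1{24}-\lambda\big)t^4\,(u\cdot v)\,u\times v+O(t^5)\Big).$$

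## 4 Related work

**Means of composed poses.** Wang and Chirikjian (2008) and Barfoot and Furgale (2014) propagate means and covariances through products by series expansion. A recent preprint (arXiv:2612.08074) derives the fourth-order mean for correlated poses, including the term with $\lambda=0$ in Proposition 3.5(3). Khan et al. (2025) survey the competing means. These works compute how a given mean behaves. To our knowledge, there is no earlier lower bound over all estimators of the initial pose, and no earlier identity such as (1) with small stages. Our upper bounds use the Fréchet mean, the group mean of Pennec and Arsigny (2012), and quaternion and dual quaternion averages (Hartley et al., 2013; Kavan et al., 2008).

**Expectations and martingales.** Expectations that respect convolution are a classical subject (Heyer, 1981), but their existence does not settle our question. On the affine group, the entrywise expectation is multiplicative, yet Theorem 3.3 applies. For martingales on a manifold, different starting points can give the same terminal law (Émery and Mokobodzki, 1991), and the ambiguity is bounded by a third moment (Arnaudon, 1995). There, each increment may depend on the past. Our stages must be independent.

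**Products of self-adjoint elements.** Rotations are products of positive definite matrices (Ballantine, 1968). Quaternions are the known exception in generation theorems for self-adjoint elements (Dieudonné, 1952; Herstein, 1976). The vanishing of (2) is one of the identities of $\mathfrak{sl}_2$ (Razmyslov, 1973). The first step of Lemma A.2 is the conjugation method of Kashiwara and Vergne (1978) and Rouvière (1986), which we reprove to obtain dimension-free constants. The additional difficulty in (1) is to factor $g_0$ in many representations at once, while keeping the resulting measures positive and concentrated.

## 5 Examples

**Obstructed groups.** The expression in (2) is polynomial, so it can be tested in the complexification. If $[x,y]=y$, $[x,z]=z$ and $[y,z]\ne0$, it equals $2[y,z]$. Such triples exist in the following cases.

- In a simple algebra of rank at least two, take root vectors $y,z$ for adjacent simple roots, and $x$ on which both roots equal 1.
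- In $\mathfrak{aff}(2)$, take $x=\operatorname{diag}(2,1)$, $y=E_{12}$ and the translation $z=e_2$.
- In $\mathfrak{se}(4)$, take $y$ of root $\epsilon_1-\epsilon_2$, a translation $z$ of weight $\epsilon_2$, and $x$ with $\epsilon_1(x)=2$, $\epsilon_2(x)=1$.
- In $\mathfrak{sim}(3)$, take a root vector $y$ of $\mathfrak{so}(3)$ and the translation $z$ of weight zero. Let $x$ be the unit dilation plus the Cartan element with $[x,y]=y$.

**Quaternionic groups.** Pure quaternions, pure dual quaternions and traceless $2\times2$ matrices have central squares. Hence $\mathfrak{so}(3)$, $\mathfrak{se}(3)$ and $\mathfrak{sl}_2(\mathbb C)$ are quaternionic, as are abelian algebras. The property passes to subalgebras and direct sums. In particular, every compact group is either obstructed or quaternionic. For the identity components of the usual transformation groups, with small bounded augmentations, we obtain:

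| Family | Rate $r/\sqrt N$ | No polynomial rate in $N$ |
|---|---|---|
| Rotations $SO(n)$ | $n=2,3,4$ | $n\ge5$ |
| Rigid motions $SE(n)$ | $n\le3$ | $n\ge4$ |
| Similarities $\mathrm{Sim}(n)$ | $n\le2$ | $n\ge3$ |
| Affine maps $\mathrm{Aff}(n)$ | $n=1$ | $n\ge2$ |

**The means used by RECON.** In Proposition 3.5(3), the Fréchet mean has $\lambda=0$. The chordal mean computed by SVD has $\lambda=1/6$. The Tukey–Fréchet mean with cutoff $c$ has $\lambda=2/c^2$. At $c=\pi/4$, its leading bias is about 77 times that of the Fréchet mean. The loss $1-\cos(s/2)$ removes the bias altogether.

## 6 Limitations and future work

Our results do not contradict Proposition 3.1 of Urbano et al. They concern what its centering hypothesis costs once augmentations are composed. The experiments in that paper use a single augmentation stage. The ambiguity we find is small at small scales, and we have not optimized constants or run experiments.

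We do not claim that eight stages are necessary. For non-compact groups, the number of stages in our construction depends on $\eta$. We leave open whether exact collisions with small bounded supports exist on obstructed groups, and what happens for Lie algebras that are neither obstructed nor quaternionic.

## A Proofs

### A.1 Two algebraic lemmas

Give the enveloping algebra $U(\mathfrak g)$ the involution with $x^*=-x$ for $x\in\mathfrak g$ and $(ab)^*=b^*a^*$. Let $S^k=\operatorname{span}\{x^k:x\in\mathfrak g\}$. By the Poincaré–Birkhoff–Witt theorem, $U(\mathfrak g)=\bigoplus_kS^k$. The involution acts on $S^k$ by $(-1)^k$.

**Lemma A.1.** *The element $X$ in (2) equals $\sum_{j=1}^3[p_j,q_j]$ for some $p_j,q_j\in S^2$.*

*Proof.* Let $L,R$ be left and right multiplication by $x$, and put $D=L-R$. Write $w'=xw+wx$ and $Pw=[x^2,w']$. Then $P=(L^2-R^2)(L+R)$, and since $L$ and $R$ commute,

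$$D^3=4\operatorname{ad}_{x^3}-3P.$$

For a linear map $T$, put $\partial T=T[y,z]-[Ty,z]-[y,Tz]$. The Leibniz rule gives $\partial D^3=3D[Dy,Dz]=3X$, while $\partial\operatorname{ad}_{x^3}=0$. Thus $X=-\partial P$. By the Jacobi identity,

$$X=\big[x^2,\ [y',z]+[y,z']-[y,z]'\big]+\big[[x^2,z],\,y'\big]+\big[[y,x^2],\,z'\big].$$

The space $S^2$ contains $w'$ for $w\in\mathfrak g$ and is stable under $\operatorname{ad}\mathfrak g$. So all six entries lie in $S^2$. ∎

**Lemma A.2.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds in every real unital Banach algebra with isometric involution. If $a_j,b_j$, $j=1,2,3$, are self-adjoint of norm at most $\delta$, then $\exp\sum_j[a_j,b_j]$ is a product of eight self-adjoint elements, each within $\epsilon$ of $1$.*

*Proof.* All constants in this proof are absolute.

*Step 1.* We show that for small $x,y$,

$$e^{x+y}=(ue^xu^{-1})(ve^yv^{-1}),\qquad u,v=1+O(\|x\|+\|y\|). \tag{3}$$

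Grouping the brackets in Dynkin's formula by their first letter gives

$$\log(e^xe^y)=x+y+[x,F(x,y)]+[y,H(x,y)],$$

where $F,H$ are power series without constant term that converge absolutely near zero.

Given $u,v$ near 1 and $t\in[0,1]$, put $x_t=uxu^{-1}$, $y_t=vyv^{-1}$, $A=e^{tx_t}$ and $B=e^{ty_t}$. Evaluating $F,H$ at $(tx_t,ty_t)$, set

$$Z=t^{-1}\log(AB)=x_t+y_t+[x_t,F]+[y_t,H].$$

With $\beta(w)=w/(e^w-1)$, define

$$\xi=Z-\beta(-t\operatorname{ad}x_t)F/t,\qquad \chi=-\beta(t\operatorname{ad}y_t)H/t.$$

These are analytic in $(t,u,v)$, including at $t=0$, and have norm $O(\|x\|+\|y\|)$. So the system $\dot u=\xi u$, $\dot v=\chi v$ with $u(0)=v(0)=1$ has a solution on $[0,1]$ obeying the bound in (3). Along it,

$$A^{-1}\dot A=x_t+(e^{-t\operatorname{ad}x_t}-1)\xi=x_t+A^{-1}ZA-Z+[x_t,F],$$

$$\dot BB^{-1}=y_t+(1-e^{t\operatorname{ad}y_t})\chi=y_t+[y_t,H].$$

The sum is $A^{-1}ZA$, which means $\frac d{dt}(AB)=ZAB$. This derivative commutes with $AB$, so $\frac d{dt}(tZ)=\frac d{dt}\log(AB)=Z$. Hence $Z$ is constant and equals $x+y$. Setting $t=1$ proves (3).

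*Step 2.* For $j=1,2,3$, put $c_j=1+a_j$ and $d_j=2b_j$. Put $c_0=1$ and $d_0=-\sum_j(2b_j+a_jb_j+b_ja_j)$. All of these are self-adjoint, and

$$\sum_{j=1}^3[a_j,b_j]=\sum_{j=0}^3c_jd_j.$$

Three applications of (3) write the exponential as $\prod_{j=0}^3v_je^{c_jd_j}v_j^{-1}$ with $v_j=1+O(\delta)$. Dropping the index, the element

$$c'=c^{-1}e^{cd}=c^{-1}+d+\tfrac12dcd+\cdots$$

is self-adjoint. Therefore

$$ve^{cd}v^{-1}=(vcv^*)\big((v^*)^{-1}c'v^{-1}\big)$$

is a product of two self-adjoint elements of the form $1+O(\delta)$. ∎

### A.2 Proof of Theorem 3.1

We apply Lemma A.2 to convolution operators on polynomials of degree at most $\ell$. The norm is chosen so that operators near the identity keep a particular density positive.

**A weight.** Embed $G$ in some $SO(D)$. Let $\theta(g)=\arccos(\operatorname{tr}g/D)$, the angle between $g$ and $I$ in the Frobenius inner product. Then $\theta(gh)\le\theta(g)+\theta(h)$ and $c|g|\le\theta(g)\le C|g|$. Put

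$$\omega(g)=\exp\big(-(\ell\theta(g))^\alpha\big).$$

Let $E$ be the space of real functions on $G$ that are polynomials of degree at most $\ell$ in the matrix entries, with norm $\|f\|=\sup|f|/\omega$.

For each $\alpha'<1$, there are smooth compactly supported cutoffs whose Fourier transforms are $O(e^{-|t|^{\alpha'}})$ (Ingham, 1934). Take $\alpha'>\alpha$. By squaring or differentiating such transforms, we obtain real kernels $b$ and $k$, integrable against $e^{C|t|^\alpha}$ for every $C$, with these properties:

- $b$ is an even probability density whose Fourier transform is supported in $[-1,1]$.
- $\int k(t)e^{i\tau t}dt=i\tau$ for all $\tau$ in a prescribed bounded interval.

**A density comparable to the weight.** Write $\langle s\rangle$ for the distance from $s$ to $2\pi\mathbb Z$, and set

$$T(s)=\int b(t)\exp\big(-(\ell\langle s-t/\ell\rangle)^\alpha\big)\,dt.$$

This is an even trigonometric polynomial of degree at most $\ell$, hence a polynomial in $\cos s$. The exponent differs from $-(\ell\langle s\rangle)^\alpha$ by at most $|t|^\alpha$. So $\phi=T\circ\theta$ belongs to $E$ and satisfies

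$$c_1\omega\le\phi\le c_2\omega \tag{4}$$

with constants independent of $\ell$. As a function of the trace, $\phi$ is invariant under inversion and conjugation.

**The algebra.** Let $(\lambda_gf)(u)=f(g^{-1}u)$ act on $E$, and put $\mathcal B=\operatorname{span}\{\lambda_g:g\in G\}$. The $L^2$ adjoint is an involution of $\mathcal B$, with $\lambda_g^*=\lambda_{g^{-1}}$. Norm $\mathcal B$ by the larger of the operator norms of $a$ and $a^*$ on $(E,\|\cdot\|)$. Since $\mathcal B$ is finite-dimensional, it contains the derivatives $\lambda_x$ for $x\in\mathfrak g$. Thus $\lambda$ extends to a homomorphism $U(\mathfrak g)\to\mathcal B$ that respects the involutions.

Fix $x\in\mathfrak g$. For $f\in E$, the function $t\mapsto f(\exp(-tx)u)$ is a finite sum of exponentials with frequencies at most $\ell\|x\|_{\rm op}$ in absolute value. Hence

$$(\lambda_xf)(u)=\ell\int k(t)f(\exp(-tx/\ell)u)\,dt.$$

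Subadditivity of $\theta$ gives $\omega(\exp(-tx/\ell)u)\le e^{C|t|^\alpha}\omega(u)$. It follows that $\|\lambda_x\|\le C\ell$.

**The factorization.** By Section 5 there is $X\ne0$ as in (2). Take $p_j,q_j$ from Lemma A.1. Their images in $\mathcal B$ are self-adjoint and have norm at most $C\ell^2$.

Apply Lemma A.2 with $\epsilon=c_1/(2c_2)$ to $a_j=c_0\ell^{-2}\lambda(p_j)$ and $b_j=c_0\ell^{-2}\lambda(q_j)$, where $c_0$ is a small constant. We obtain

$$s_1\cdots s_8=\lambda_{g_0},\qquad g_0=\exp(c_0^2\ell^{-4}X),$$

with $s_j^*=s_j$ and $\|s_j-1\|\le\epsilon$. By (4),

$$|s_j\phi-\phi|\le\epsilon c_2\omega\le\phi/2. \tag{5}$$

In particular, $s_j\phi$ is positive.

Each $s_j$ is left convolution by a finitely supported signed measure $\sigma_j$. Since $s_j$ is self-adjoint, we may average $\sigma_j$ with its inverse image and assume that it is symmetric. Because $\phi$ is central and symmetric, $s_j\phi=\sigma_j*\phi$ is symmetric, and

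$$(s_1\phi)*\cdots*(s_8\phi)=(s_1\cdots s_8\phi)*\phi^{*7}=\phi^{*8}*\delta_{g_0}.$$

Let $\kappa_j$ and $\varphi$ be $s_j\phi$ and $\phi$ normalized to mass one. Dividing both sides by their common total mass gives (1).

Finally, $\int\omega\ge c\ell^{-\dim G}$. By (4) and (5), all nine densities are at most $C\ell^{\dim G}e^{-c(\ell|g|)^\alpha}$. Integration gives the tail bound. ∎

### A.3 Upper bounds in Theorems 3.2 and 3.3

The estimators below are right-equivariant, so we may take $\Gamma=e$. Assume either that $G$ is compact and $p\ge4$, or that $p=\infty$. Let $f:G\to\mathfrak g$ be smooth and compactly supported, and equal to $\log$ near $e$. We first show that

$$\mathbb E\Big|\frac1N\sum_if(\psi_i)\Big|\le C\Big(r^4+\frac r{\sqrt N}\Big). \tag{6}$$

Choose a logarithm of each $g_j$ of norm at most $C|g_j|$ and multiply it by an independent fair sign. This represents the stages in law as $\exp x_j$, with independent $x_j$ satisfying $x_j\sim-x_j$. Put

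$$\Phi(t)=f\big(\exp(tx_1)\cdots\exp(tx_m)\big).$$

The adjoint actions of the partial products are uniformly bounded. So the product rule gives $|\Phi^{(4)}|\le C(\sum_j|x_j|)^4$ on $[0,1]$, uniformly in $m$.

The function $\mathbb E\Phi$ is even and vanishes at zero. In $\Phi''(0)$, the diagonal terms vanish because $f(\exp tx)=tx$ for small $t$. The other terms are bilinear in independent centered variables, so they have mean zero. Taylor's theorem and Minkowski's inequality give $|\mathbb E\Phi(1)|\le Cr^4$. Since $|f(g)|\le C|g|$, the variance of $f(\psi_i)$ is at most $Cr^2$. This proves (6).

**The Fréchet mean on a compact group.** Fix a small $\delta>0$, and let $\epsilon$ be the fraction of samples with $|\psi_i|>\delta$. Then $\mathbb E\epsilon\le r^4/\delta^4$. We claim that every empirical Fréchet mean $\hat\Gamma$ satisfies

$$|\hat\Gamma|\le C\Big(\Big|\frac1N\sum_if(\psi_i)\Big|+\epsilon\Big). \tag{7}$$

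By compactness, we may assume that $\epsilon$ is below a small constant. If $|y|>3\delta$, then

$$\frac1N\sum_i\big(d(y,\psi_i)^2-|\psi_i|^2\big)\ge3\delta^2(1-\epsilon)-\epsilon\operatorname{diam}(G)^2>0.$$

Thus $\hat\Gamma=\exp w$ with $|w|\le3\delta$. For $|g|\le\delta$, local strong convexity gives

$$d(\exp w,g)^2-|g|^2\ge\tfrac12|w|^2-2\langle w,\log g\rangle.$$

For other $g$, the left side is at least $-C|w|$. Its average over the sample is nonpositive, which yields (7). Together, (6) and (7) give the upper bound in Theorem 3.2.

**The group mean for $p=\infty$.** Let $\hat\Gamma$ be the solution near $\psi_1$ of $\sum_i\log(\psi_i\hat\Gamma^{-1})=0$. On a fixed small ball, the map

$$H(w)=\frac1N\sum_i\log(\psi_i\exp(-w))$$

satisfies $\|DH+I\|\le1/2$ and $|H(0)|\le Cr$. By the contraction principle, it has a unique zero there, of norm at most $2|H(0)|$. Now (6) gives the upper bound in Theorem 3.3.

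### A.4 Lower bounds in Theorems 3.2 and 3.3

We use Le Cam's two-point bound. If two admissible instances with poses $\Gamma,\Gamma'$ have $N$-sample laws at total variation distance at most $1/2$, then the risk is at least $d(\Gamma,\Gamma')/4$.

**The term $r/\sqrt N$, on any group.** Let $\xi$ have a fixed even density on $\mathfrak g$ that is the square of a smooth function supported in a small ball. Let $\zeta_r$ be the density of $\exp(r\xi)$ with respect to right Haar measure. This is a symmetric stage of radius at most $r/2$.

By scaling, invariant derivatives of $\zeta_r$ of order $k$ have $L^1$ norm $O(r^{-k})$, and first derivatives of $\sqrt{\zeta_r}$ have $L^2$ norm $O(1/r)$. So the Hellinger distance between $\zeta_r$ and $\zeta_r*\delta_{\exp w}$ is at most $C|w|/r$. Take $|w|=cr/\sqrt N$.

**Compact groups.** The measures in Theorem 3.1 have $p$-th moment norms at most $C/\ell$. With $\ell=\lceil C/r\rceil$, both pipelines in (1) belong to $\mathcal A_p(r)$. Their data laws coincide, so $\mathcal R_p(r,N)\ge cr^4$. This completes Theorem 3.2.

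For $p=\infty$, condition each of the sixteen stages on the symmetric event $|g|\le u/\ell$, where $u=C(\log2N)^{1/\alpha}$ and $\ell=\lceil8u/r\rceil$. Both pipelines now lie in $\mathcal A_\infty(r)$. Their $N$-sample laws differ by at most $CNe^{-cu^\alpha}\le1/2$. The risk is therefore at least $cr^4(\log2N)^{-4/\alpha}$. Choose $\alpha$ close to 1.

**General obstructed groups.** Fix an integer $K\ge4$. Constants below may depend on $K$. Let $h$ be a central self-adjoint indeterminate with $h^{K+1}=0$, and define

$$\mathcal N=\bigoplus_{1\le k\le n\le K}h^nS^k.$$

This is a finite-dimensional nilpotent algebra with involution. Its self-adjoint part $\mathcal S$ consists of the elements

$$s=\sum_{k\text{ even},\ 2\le k\le K}h^kM_k(h),$$

where $M_k$ is an $S^k$-valued polynomial of degree at most $K-k$.

*Realizing elements by stages.* The vectors $(x^k/k!)_k$, $x\in\mathfrak g$, span $\bigoplus_kS^k$, with $k$ ranging as above. Indeed, a linear functional annihilating them is a vanishing polynomial, so each homogeneous part vanishes. Choose a finite set $\Omega=-\Omega$ containing $0$ whose vectors already span.

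The moment vectors of even probability distributions on $\Omega$ then fill a neighborhood of the moment vector of the uniform one. Hence there is a nonempty open set $O\subset\mathcal S$ with the following property. For $s\in O$ and every real $h\in(0,1]$, some $\Omega$-valued variable $x\sim-x$ satisfies $\mathbb Ex^k/k!=M_k(h)$ for all these $k$. Let $\kappa_{s,h}$ be the law of $\exp(hx)$. It is a symmetric stage of radius $O(h)$.

*Matching two products.* Consider the polynomial maps

$$P_m(s_1,\dots,s_m)=(1+s_1)\cdots(1+s_m),\qquad s_j\in\mathcal S.$$

Let $\varrho$ be the largest rank of their differentials, over all $m$ and all points, and fix $m$ attaining it. The points of rank $\varrho$ are dense, so we may choose one, $\bar s$, in $O^m$.

By maximality, $P_{m+8}$ has constant rank $\varrho$ near $(\bar s,0)$. It therefore maps a small neighborhood of this point onto a $\varrho$-dimensional submanifold $\mathcal M$. Since $P_m$ also has rank $\varrho$ at $\bar s$, it covers a neighborhood of $P_m(\bar s)$ in $\mathcal M$ using points of $O^m$.

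By Lemma A.1, $c_0h^4X=\sum_j[\sqrt{c_0}\,h^2p_j,\sqrt{c_0}\,h^2q_j]$. Apply Lemma A.2 in $\mathbb R\oplus\mathcal N$, and divide each factor by its scalar part. These scalar parts have product 1. Thus $\exp(c_0h^4X)$ is a product of eight elements of $1+\mathcal S$ that tend to 1 as $c_0\to0$. For a small fixed $c_0>0$, we conclude that

$$P_m(\bar s)\exp(c_0h^4X)=P_m(s')\quad\text{for some }s'\in O^m. \tag{8}$$

*From algebra to samples.* Now let $h$ be small and real. Put $g_0=\exp(c_0h^4X)$ and

$$\mu=\kappa_{\bar s_1,h}*\cdots*\kappa_{\bar s_m,h},\qquad\mu'=\kappa_{s'_1,h}*\cdots*\kappa_{s'_m,h}.$$

For smooth $f$, expand $f(\exp(t_1x_1)\cdots\exp(t_mx_m)\exp(tX))$ to total order $K$. Substitute $t_j=h$ and $t=c_0h^4$, and take expectations. The terms with powers of $h$ up to $K$ form the left side of (8), applied to $f$ at $e$ as a left-invariant differential operator. The same expansion for $\mu'$ gives the right side. Hence

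$$\Big|\int f\,d(\mu*\delta_{g_0})-\int f\,d\mu'\Big|\le Ch^{K+1}\|f\|_{C^{K+1}}, \tag{9}$$

where the norm is taken on a fixed neighborhood of $e$.

Add the stage $\zeta_r$ on the left of both pipelines. For measurable $|F|\le1$, the function

$$f(u)=\int F(vu)\zeta_r(v)\,dv=\int F(v)\zeta_r(vu^{-1})\,dv$$

satisfies $\|f\|_{C^{K+1}}\le Cr^{-K-1}$. By (9), the total variation distance between $\zeta_r*\mu*\delta_{g_0}$ and $\zeta_r*\mu'$ is at most $C(h/r)^{K+1}$.

Take $h=crN^{-1/(K+1)}$ with $c$ small. Then both pipelines lie in $\mathcal A_\infty(r)$, and their $N$-sample laws differ by at most $1/2$. The risk is at least

$$|g_0|/4\ge cr^4N^{-4/(K+1)}.$$

Choosing $K$ with $4/(K+1)\le\eta$ completes Theorem 3.3. ∎

### A.5 Proof of Proposition 3.4

The lower bound was proved in A.4. For the upper bound, adjoin a unit to the algebra if necessary, and let $R(\exp x)=e^{\iota(x)}$. This is a homomorphism near $e$, and all partial products of a pipeline stay in that region. By symmetry,

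$$\mathbb ER(g_j)=\mathbb ER(g_j^{-1})=\mathbb E\cosh\iota(\log g_j).$$

These elements commute with $\iota(\mathfrak g)$ and with each other. By independence, the whole pipeline $g$ satisfies $\mathbb ER(g)=\mathbb ER(g^{-1})=Z$, where $Z=1+O(r)$ commutes with all values of $R$.

Condition on $\psi_1$ and put $u=\Gamma\psi_1^{-1}$, so that $|u|\le r$. For $i\ge2$,

$$M_+=\mathbb ER(\psi_i\psi_1^{-1})=ZR(u),\qquad M_-=\mathbb ER(\psi_1\psi_i^{-1})=R(u)^{-1}Z.$$

Thus $M_-^{-1}M_+=R(u)^2$. With $\iota^{-1}$ any linear left inverse of $\iota$,

$$\Gamma=\exp\big(\tfrac12\iota^{-1}\log(M_-^{-1}M_+)\big)\,\psi_1.$$

Replace $M_\pm$ by sample averages over $i\ge2$. The summands are $1+O(r)$, so the averages have expected error $O(r/\sqrt N)$. The formula is Lipschitz near $M_\pm=1$, which gives the claim. For $N=1$, return $\psi_1$. ∎

### A.6 Proof of Proposition 3.5

(1) Take $\Gamma=e$, and lift each stage to the unit quaternion with positive real part. By symmetry, each lift has a positive real mean. By independence, so does their product $q$.

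All values of $q$ lie within angle $r/2<\pi/4$ of 1, so any two have positive inner product. The $L$-mean maximizes $\mathbb E|\langle y,q\rangle|$ over unit quaternions $y$. For any sign function $\sigma$ and an independent copy $q'$,

$$|\mathbb E\sigma(q)q|^2=\mathbb E\,\sigma(q)\sigma(q')\langle q,q'\rangle\le|\mathbb Eq|^2,$$

with equality only if $\sigma(q)$ is almost surely constant. Taking $\sigma(q)=\operatorname{sign}\langle y,q\rangle$ shows that the maximizers are $y=\pm1$.

At $r=\pi/2$, a fair rotation by $\pm\pi/2$ has the same law after composition with the half-turn about its axis.

(2) Compose fair rotations by $\pm t_1$ about $u$ and $\pm t_2$ about $v$. Write $c_j=\cos(t_j/2)$ and $s_j=\sin(t_j/2)$. For independent signs $\sigma,\tau$, the lifted product is

$$\big(c_1c_2-\sigma\tau s_1s_2\,u\cdot v\big)+\big(\sigma s_1c_2\,u+\tau c_1s_2\,v+\sigma\tau s_1s_2\,u\times v\big).$$

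Its rotation angle $d_\pm$ depends only on $\sigma\tau=\pm1$. Given $\sigma\tau$, each sign has mean zero. With $f(s)=L'(s)/\sin(s/2)$, the negative gradient of the objective at $e$ is therefore

$$\tfrac12\big(f(d_+)-f(d_-)\big)s_1s_2\,u\times v. \tag{10}$$

Let $t_1>t_2>0$ with $t_1+t_2<r$. If $e$ is always a minimizer, then $f(d_+)=f(d_-)$ whenever $u\times v\ne0$. Letting $v\to u$ gives $f(t_1+t_2)=f(t_1-t_2)$. So $f$ is constant on $(0,r)$, and integration gives the claim.

(3) Set $t_1=t_2=t$. Then

$$f(s)=2+2\big(\tfrac1{24}-\lambda\big)s^2+O(s^4),\qquad d_\pm^2=2t^2(1\pm u\cdot v)+O(t^4).$$

So (10) equals $(\tfrac1{24}-\lambda)t^4(u\cdot v)\,u\times v+O(t^6)$.

The objective at $e$ is at most $L(2t)$. Every minimizer is thus within $2t$ of an atom, hence within $4t$ of $e$. On that ball, the Hessian in normal coordinates is $I+O(t)$. The minimizer is therefore unique, and its logarithm equals (10) up to $O(t^5)$. ∎
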